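# Worst-case step counts of the sphere corrector for tracing solution curves

Claude

*Autonomous unpublished manuscript*

**Abstract** The Euler-sphere continuation method of Yu, Yu and Dong cannot jump between solution curves while its steplength stays below the granularity. We ask how many steps it then takes, when the corrector equations are solved exactly. Consider a curve in $\mathbf R^{n+1}$ and steplengths between $h$ and the granularity, where $h$ is less than half the diameter of the curve. We prove that an arc of length $L$ takes at most $(n+1)^{O(n^2)}(1+L/h)$ steps, whatever the curvature and the conditioning. The dimensional factor must be at least exponential. We construct a smooth homotopy path of infinite granularity on which, from an open set of starting points, any steplengths $\ge1$ spend $2^{\lfloor (n+1)/2\rfloor}-1$ steps inside an arc of length one. In contrast, on every unbounded curve of infinite granularity, suitably chosen steplengths reach any later point in $O(n)$ steps, and this order is optimal.

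**Keywords** Parameterized nonlinear equations · Continuation method · Sphere corrector · Granularity · Self-expanded curves

**Mathematics Subject Classification** 65H20 · 65H10 · 65Y20 · 53A04

## 1 Introduction

A system of $n$ nonlinear equations with $n$ unknowns and one parameter has the form

$$F(u)=0,\qquad u\in\mathbf R^{d},\quad d=n+1,$$

and its solutions are commonly computed by following a curve with a predictor and a corrector [2]. Throughout the paper we assume that

- $F:\mathbf R^{n+1}\to\mathbf R^n$ is smooth and zero is a regular value;
- $c(s)$, $s\in\mathbf R$, is a component of $F^{-1}(0)$, parameterized by arclength in the direction of tracing (periodically if it is closed), with unit tangent $\zeta(s)$;
- the corrector equations are solved exactly.

Yu, Yu and Dong [12] proposed to correct on the sphere whose diameter joins the current point $c(s)$ to the Euler predictor $c(s)+h\zeta(s)$:

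$$B_h(s)=\left\{u \;\middle|\; \|u-c(s)\|^2=h\,\zeta(s)\cdot(u-c(s))\right\}.$$

The next point is the second intersection of this sphere with the solution set. They introduced the *granularity* as the steplength below which this point is unique, so that curve-jumping is excluded.

Uniqueness says nothing about progress. A step whose chord makes the angle $\alpha$ with the tangent has length $h\cos\alpha$, which may be far smaller than $h$. The analysis in [12] concerns $h\to0$, with constants depending on the derivatives of $F$, and the granularity does not control these. For instance, a corner turning by less than a right angle has infinite granularity, however sharply it is rounded. We therefore ask: *does the granularity alone bound the number of steps?*

We know of no earlier treatment of this question. The closest results are of three kinds.

1. **Condition-based bounds.** Certified homotopy methods bound the number of steps by the length of the path in the condition metric [3, 11]. For real curves, jump-free steplengths can be derived from the smallest singular value of the Jacobian [4]. These guarantees deteriorate near a singularity.

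2. **Exponential examples.** Such examples are known for the simplex method [6] and for log-barrier path following [1]. Like the Klee–Minty construction [6], ours doubles a path by adding dimensions. The difficulty here is to keep every corrector sphere from meeting the path a third time.

3. **Self-expanded curves.** A curve that moves away from all its earlier points has length at most a dimensional constant times its diameter [5, 8]. A linear step bound with an unavoidable dimensional constant is also known for the ball-proximal method [10]. We use the technique of [5, 8], but a bound on length cannot by itself count steps that may be arbitrarily short.

We show that the answer is yes, with a factor depending only on the dimension, provided the steplength bound $h$ is less than half the diameter of the curve. This factor is at least exponential. On unbounded curves of infinite granularity, which include our examples, the exponential cost can be avoided by taking shorter steps.

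Section 2 proves the upper bound. Section 3 constructs the exponential examples, and Section 4 treats the best choice of steplengths.

## 2 A condition-free bound: the number of sphere steps

**Definition 1** (cf. [12]) The granularity $h_{\max}\in[0,\infty]$ is the supremum of all $H$ such that $B_h(s)$ meets $F^{-1}(0)$ in exactly two points for every $s$ and every $h\in(0,H)$.

For distinct points $c(s)$ and $c(t)$, put

$$r(s,t)=\|c(t)-c(s)\|,\qquad e(s,t)=\frac{c(t)-c(s)}{r(s,t)},\qquad f(s,t)=\frac{\zeta(s)\cdot e(s,t)}{r(s,t)}.$$

Then $c(t)$ lies on $B_h(s)$ if $f(s,t)=1/h$, and inside it if $f(s,t)>1/h$. Define also

$$Q(m,z,m')=2(m\cdot z)(m'\cdot z)-(m\cdot m')\|z\|^2 .$$

For unit vectors, $Q$ is the cosine of the conformal angle used in the theory of knot energies [7]. Differentiation gives

$$\partial_s\log r=-f(s,t),\qquad \partial_t\log r=-f(t,s),\qquad \partial_t f=-\frac{Q(\zeta(s),e(s,t),\zeta(t))}{r^2}. \tag{1}$$

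**Lemma 1** *Let $0<h<h_{\max}$. The step from $c(s)$ ends at $c(\Phi_h(s))$, where $\Phi_h(s)>s$ is continuous in $s$ and increasing in $h$. The function $f(s,\cdot)$ decreases strictly from $+\infty$ to $1/h$ on $(s,\Phi_h(s)]$, and is less than $1/h$ at all points of the curve outside this arc. Moreover,*

$$\zeta(s)\cdot\zeta(t)\le 2\,\zeta(s)\cdot e(s,t)\qquad\text{for } s<t\le\Phi_h(s). \tag{2}$$

*Proof* As $t\downarrow s$, we have $f\to+\infty$. On an unbounded curve $f\to0$ as $t\to\infty$, and on a closed curve of length $P$ we have $f\to-\infty$ as $t\uparrow s+P$. Let $\Phi_h(s)$ be the first $t>s$ with $f=1/h$.

Every value $\ge1/h$ is taken on $(s,\Phi_h(s)]$, and by Definition 1 it is taken at only one point of the curve. This proves the assertions about $f$ and the monotonicity in $h$. Continuity follows because $f-1/h$ changes sign at $\Phi_h(s)$. Finally, (1) gives $Q\ge0$ on the arc, which implies (2). □

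The next lemma is a standard variant of Rankin's bound for pairwise obtuse vectors [9].

**Lemma 2** *Let $m_1,\dots,m_k\in\mathbf R^d$ be unit vectors with $\sum_j\max(m_i\cdot m_j,0)\le A$ for every $i$. Then $\sum_i(m_i\cdot w)^2\le2A$ for every unit vector $w$, and $k\le2Ad$.*

*Proof* For $x_i\ge0$, the inequality $2x_ix_j\le x_i^2+x_j^2$ gives $\|\sum x_im_i\|^2\le A\sum x_i^2$. Splitting arbitrary coefficients by sign gives the same estimate with $2A$. The first assertion follows by transposition, and the second by summing over an orthonormal basis. □

For the next two lemmas we assume that $h=1<h_{\max}$ and that the curve has diameter greater than $2$. We write $\Phi=\Phi_1$, set

$$\kappa=(2d+2)^{-1/2},\qquad \Lambda=\frac4\kappa\Big(1+\frac4\kappa\Big)^d,\qquad \varepsilon=\frac1{60d},\qquad \eta=\frac\varepsilon\Lambda,$$

and fix a closed parameter interval $I$ of length at most $\eta$.

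If $s<t$ lie in $I$, then $c(s)$ is not on the arc $c([t,\Phi(t)])$. Otherwise the whole curve would consist of $c([s,t])$ and an arc in a ball of diameter one. Hence $f(t,s)<1$, and (1) gives

$$r(s,t)\le \exp(t'-t)\,r(s,t')\qquad\text{for } s<t\le t' \text{ in } I. \tag{3}$$

For $s<t$ in $I$, put $\psi_t(s)=s+\log r(s,t)$. Since $\psi_t'(s)=1-f(s,t)$,

$$\psi_t'(s)\ \text{ has the same sign as }\ t-\Phi(s). \tag{4}$$

By (3), the arc is almost self-expanded. We adapt the width argument of [5, 8] to it.

**Lemma 3** *For $s<t$ in $I$ we have $t-s\le\Lambda\,r(s,t)$.*

*Proof* The supremum of $(t-s)/r(s,t)$ over an initial subinterval of $I$ varies continuously with the right endpoint and starts at $1$. It therefore suffices to prove that this supremum is at most $\Lambda$ whenever it is at most $2\Lambda$.

Under this assumption, (3) yields for $s<s'<t$

$$r(s,s')^2\le\big(1+4(t-s')\big)r(s,t)^2\le\big(1+8\Lambda r(s',t)\big)r(s,t)^2 .$$

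By the law of cosines, $e(s,t)\cdot e(s',t)\ge-4\Lambda\eta\ge-\kappa^2$. For fixed $t$, a convex combination of $d+1$ of the vectors $e(s,t)$ thus has squared norm at least $1/(d+1)-\kappa^2=\kappa^2$. By Carathéodory's theorem and separation, some unit vector $a$ satisfies $a\cdot e(s,t)\ge\kappa$ for all $s<t$ in $I$. In the limit, $a\cdot\zeta(t)\ge\kappa$.

Let $V$ be a $\kappa/2$-net of the unit sphere with $|V|\le(1+4/\kappa)^d$. For fixed $s$, put

$$W(t)=\sum_{v\in V}\ \max_{s\le\sigma\le t}v\cdot\big(c(\sigma)-c(s)\big).$$

Each summand is Lipschitz and nondecreasing. For the $v$ nearest to $a$, the maximum is attained at $\sigma=t$, and $v\cdot\zeta(t)\ge\kappa/2$. Hence $W'\ge\kappa/2$ almost everywhere. With (3) we obtain

$$\frac\kappa2(t-s)\le W(t)\le2|V|\,r(s,t),$$

as required. □

The main step is to find a tangent that is almost obtuse to all tangents of a later block. Put

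$$k=\lceil\eta^{-2}\rceil,\qquad M=(1+4/\varepsilon)^d,\qquad K=1+(k+1)(M+1).$$

**Lemma 4** *Let $t_0<t_1<\dots<t_K$ lie in $I$, with $\Phi(t_0)\le t_1$. Then there are $i\in\{1,\dots,K-1\}$ and $s\in[t_0,t_i)$ such that*

$$\zeta(s)\cdot\zeta(t)\le12\varepsilon\qquad\text{for all } t\in[t_i,t_{i+1}].$$

*Proof* Take $t_0=0$. By (2), it suffices to find $s\in[0,t_i)$ with

$$\Phi(s)=t_{i+1}\quad\text{and}\quad \zeta(s)\cdot e(s,t)\le6\varepsilon\ \text{ on } [t_i,t_{i+1}]. \tag{5}$$

We use the inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$, and the following consequence of Lemma 1:

$$\zeta(s)\cdot e(s,t)\le r(s,t)\le\varepsilon\qquad\text{for } s,t\in I,\ t\ge\Phi(s). \tag{6}$$

*Case 1: $t_{i+1}\le(1+\eta)t_i$ for some $i\ge1$.* Write $\tau=t_{i+1}$. By (4), $\psi_\tau'(0)>0$, while $\psi_\tau\to-\infty$ at $\tau$. So $\psi_\tau$ attains its maximum over $[0,\tau)$ at an interior point $s$. At this point $\Phi(s)=\tau$ and

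$$r(s,\tau)\ge \exp(-s)\,r(0,\tau)\ge\frac{\tau}{2\Lambda}.$$

It follows that $\tau-t_i\le\eta\tau\le2\varepsilon\, r(s,\tau)$. Hence $s<t_i$, and $\|e(s,t)-e(s,\tau)\|\le4\varepsilon$ on $[t_i,\tau]$. Now (6) gives (5).

*Case 2: $t_{i+1}>(1+\eta)t_i$ for all $i\ge1$.* Then $t_j\le\eta\, t_{j+k}$ for $1\le j\le K-k$.

Cover the unit sphere by at most $M$ closed sets of diameter at most $\varepsilon$. For each set visited by $e(0,t)$ with $t\in[t_1,t_K]$, mark the time of the last visit. By the choice of $K$, some interval $[t_j,t_{j+k+1})$ with $j\ge1$ contains no marked time. Write $y=t_j$, $i=j+k$ and $\tau=t_{i+1}$. Every $t\in[y,\tau]$ then has a partner $t^*\in[\tau,t_K]$ with

$$\|e(0,t)-e(0,t^*)\|\le\varepsilon. \tag{7}$$

We first find $s\in[0,y]$ with $\Phi(s)=\tau$. Let $\rho=r(0,y)$ and $R=r(0,y^*)$. Lemma 3 gives $\rho\le y\le\eta y^*\le\varepsilon R$, so by (7)

$$r(y,y^*)^2\le R^2-(2-\varepsilon^2)\rho R+\rho^2\le R^2(1-\rho/R).$$

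Since $y\le\Lambda\rho$ and $R\le\varepsilon/\Lambda$, we get

$$\psi_{y^*}(y)-\psi_{y^*}(0)\le\Lambda\rho-\frac{\rho}{2R}<0 .$$

By (4), $\Phi>y^*\ge\tau$ somewhere on $[0,y]$. As $\Phi(0)<\tau$, continuity provides $s$.

For every $t\ge t_i$ in $I$ we have $\|c(s)-c(0)\|\le\eta t\le\varepsilon\, r(0,t)$, and so $\|e(s,t)-e(0,t)\|\le2\varepsilon$. Together with (7), this gives $\|e(s,t)-e(s,t^*)\|\le5\varepsilon$ on $[t_i,\tau]$. Applying (6) at $t^*$ proves (5). □

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $h>0$ be less than the granularity and less than half the diameter of the curve. If all steplengths lie in $[h,h_{\max})$, then a parameter interval of length $L$ contains at most*

$$(n+1)^{Cn^2}\Big(1+\frac Lh\Big)$$

*of the points generated by the method.*

*Proof* Rescale so that $h=1$. Every step from $s$ ends at or after $\Phi(s)$.

Suppose that an interval of length $\eta$ contains $K^{5d}$ consecutive steps. Divide them into $K$ blocks of $K^{5d-1}$ steps. Lemma 4 gives a parameter $s_1$ and a block on which $\zeta(s_1)\cdot\zeta\le12\varepsilon$. Repeat the argument inside this block. After $5d$ rounds we have $s_1,\dots,s_{5d}$ with

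$$\zeta(s_i)\cdot\zeta(s_j)\le12\varepsilon=\frac1{5d}\qquad(i\ne j).$$

Lemma 2 with $A=2$ gives $5d\le4d$, a contradiction.

Thus each interval of length $\eta$ contains at most $K^{5d}$ generated points. Since $K$ and $1/\eta$ are $d^{O(d)}$, the theorem follows. □

## 3 Exponential examples

We construct polygonal curves and then round their vertices.

A *chain* is an oriented polygonal curve with finitely many vertices, which begins with a ray of direction $a$, ends with a ray of direction $b$, and turns by less than $\pi/2$ at each vertex. For unit vectors $m\neq -m'$, let $[m,m']$ be the shorter great-circle arc between them. The tangents at a vertex are all vectors of the arc between the two edge directions. We write $T(X)$ for the compact set of all tangents of a chain $X$.

**Definition 2** A chain, or a smooth curve with two straight ends, is *admissible* if it satisfies the following conditions. Here $x$ is any point preceding $y$, $z=y-x$, and $m,m'$ are any tangents at $x,y$.

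- (A0) Every tangent has positive inner product with the initial direction $a$.
- (A1) $m'\cdot z>0$.
- (A2) $m\cdot z<0$ or $Q(m,z,m')>0$.

Conditions (A1) and (A2) are open in $(m,z,m')$ and invariant under positive scaling of $z$.

On a convex plane arc turning by less than $\pi/2$, the chord $z$ lies between $m$ and $m'$. If it makes angles $\alpha,\beta$ with them, then $Q=\|z\|^2\cos(\alpha-\beta)>0$. Hence the one-vertex chain $\mathcal C(a,b)$ with $a\cdot b>0$ is admissible, and so are its convex roundings.

The identities

$$\frac{d}{d\xi}Q(m,z+\xi m',m')=2m\cdot(z+\xi m'),\qquad \frac{d}{d\xi}Q(m,z+\xi m,m')=2m'\cdot(z+\xi m)$$

give two rules for the rays.

- (R1) Suppose (A1) and (A2) hold for $(x,y_0)$, where $y_0$ is on the final ray and $m'=b$. If $m\cdot(y_0-x)\ge0$ or $m\cdot b\le0$, they hold for all $y$ beyond $y_0$. Indeed, $b\cdot z$ increases along the ray. If $m\cdot z\ge0$ at $y$, the same is true on $[y_0,y]$, so $Q$ does not decrease there.
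- (R2) Assume (A0), and suppose (A1) and (A2) hold for $(x_0,y)$, where $x_0$ is on the initial ray and $m=a$. Then they hold for all $x$ before $x_0$. Indeed, $a\cdot z>0$ by (A0), so $Q>0$ at $x_0$. Both $m'\cdot z$ and $Q$ increase as $x$ recedes.

Let $X_1,X_2$ be chains with vertices, and let the final direction $g$ of $X_1$ be the initial direction of $X_2$. The *join* $X_1*X_2$ follows $X_1$ to distance $R$ beyond its last vertex. It then follows the translate of $X_2$ whose first vertex is at that point. For large $R$, it contains disjoint copies of any prescribed bounded arcs of $X_1$ and $X_2$.

**Lemma 5** *Let $X_1,X_2$ be admissible. Let $a$ be the initial direction of $X_1$, $b$ the final direction of $X_2$, and $E$ the set of edge directions of $X_2$ after its first vertex. Suppose that for all $m\in T(X_1)$ and $m'\in E$,*

1. *$a\cdot m'>0$;*
2. *$m\cdot g\ge0$ implies $Q(m,g,m')>0$;*
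3. *$m\cdot g\le0$ implies $m\cdot b<0$.*

*Then $X_1*X_2$ is admissible for all large $R$.*

*Proof* Condition (A0) follows from hypothesis 1. A pair $x,y$ is already a pair of $X_1$ or of $X_2$, unless $x$ is at or before the last vertex of $X_1$ and $y$ is at or after the first vertex of $X_2$.

First let $x$ lie between the first and last vertices of $X_1$, and $y$ between those of $X_2$, endpoints included. Then $z/R\to g$ uniformly. Since $m'\cdot z$ and $Q$ are linear in $m'$, it suffices to let $m'$ be the direction of an edge at $y$. The connecting edge is covered by the admissibility of $X_1$. For $m'\in E$, conditions (A1) and (A2) hold at $z=g$, by (A0) for $X_2$ and hypothesis 2. By compactness they hold for large $R$.

In the same way, hypothesis 3 shows that $m\cdot z>0$ or $m\cdot b<0$ for large $R$. Rule (R1) now covers the final ray, and then (R2) covers the initial ray. □

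**Lemma 6** *Let $X$ be an admissible chain with vertices and with end directions $a,b$. Let $v\ne b$ be a unit vector with $a\cdot v>0$. Suppose that $m\cdot v<0$ for every $m\in T(X)$ with $m\cdot b\le0$. Then $X$ can be continued, by joining corners, to an admissible chain with final direction $v$ and tangent set $T(X)\cup[b,v]$.*

*Proof* Parameterize $[b,v]$ by arclength as $\gamma(\tau)$, $0\le\tau\le\tau_1<\pi$. For $m\in T(X)$, the sinusoid $m\cdot\gamma$ is either positive at $0$, or nonpositive at $0$ and negative at $\tau_1$. It therefore has at most one zero, and its derivative there is negative. The same holds for $m=\gamma(\sigma)$ on $[\sigma,\tau_1]$.

Consider the compact set of pairs $(m,\tau)$ with $m\in T(X)\cup\gamma([0,\tau])$ and $m\cdot\gamma(\tau)\ge0$. On the subset where $m\cdot\gamma'(\tau)\ge0$, the quantity $m\cdot\gamma(\tau)$ has a positive lower bound. So for all sufficiently small $\delta>0$ and all these pairs,

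$$Q\big(m,\gamma(\tau),\gamma(\tau+\delta)\big)=m\cdot\gamma(\tau)\cos\delta-m\cdot\gamma'(\tau)\sin\delta>0 .$$

Choose such a $\delta$ with $\tau_1/\delta$ an integer, and join the corners $\mathcal C(\gamma(j\delta),\gamma((j+1)\delta))$ in turn. In Lemma 5, hypothesis 1 holds because $a\cdot\gamma>0$. Hypothesis 2 is the last inequality, and hypothesis 3 follows from the description of the zeros. □

Call an arc from $x$ to $y$ a *hook* if its endpoints are not vertices and the tangent $m$ at $x$ satisfies $m\cdot(y-x)<0$. No corrector sphere at $x$ contains $y$, so no step from $x$ can pass it.

**Example 1 (adding a hook)** Let $X$ be an admissible chain in a subspace $W$, with end directions $a,b$. Take a new unit vector $p\perp W$, and put

$$w_\varphi=p\cos\varphi+a\sin\varphi,\qquad\theta=\pi/12,\qquad v=w_{-\theta}.$$

For $m\in[w_\theta,a]$ and $m'\in T(X)$ we have

$$Q(m,a,m')=m\cdot m'=(m\cdot a)(a\cdot m')>0. \tag{8}$$

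Hence $\mathcal C(w_\theta,a)*X$ is admissible by Lemma 5, whose third hypothesis is vacuous here. If $X$ is a line, we take just the corner.

The new tangents have $m\cdot b>0$ by (8), while

$$m\cdot v=-(m\cdot a)\sin\theta<0\qquad\text{for all } m\in T(X). \tag{9}$$

Lemma 6 therefore gives an admissible chain $X'$ in $W\oplus\mathbf Rp$, with end directions $w_\theta,v$ and

$$T(X')=[w_\theta,a]\cup T(X)\cup[b,v].$$

Suppose $X$ has $\nu$ disjoint hooks. With sufficiently long joins, $X'$ has $\nu+1$. The extra hook starts after the others on the edge of direction $b$, and ends far out on the final ray; it is a hook because $b\cdot v<0$.

**Example 2 (doubling)** Keep this notation and assume $\dim W\ge2$. By (9), all tangents of $X$ point away from the far end of $X'$. This lets us place a second copy there, in almost the same subspace.

Write $W=W_0\oplus\Pi$ orthogonally, where $\Pi$ is a plane containing $a$ and $b$. Take another new unit vector $q\perp W\oplus\mathbf Rp$, and let $\hat a=w_{-2\theta}$. Choose a linear isometry that fixes $W_0$, maps $\Pi$ onto $\operatorname{span}(\hat a,q)$, and sends $a$ to $\hat a$. Let $\hat X$ and $\hat b$ be the images of $X$ and $b$. With $S=\Pi\oplus\mathbf Rp$, we have

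$$m\cdot m'=(m\cdot\hat a)(\hat a\cdot m'),\qquad \hat a\cdot m'>0\qquad\text{for } m\in S,\ m'\in T(\hat X). \tag{10}$$

As in (8), the chain $X_2=\mathcal C(v,\hat a)*\hat X$ is admissible.

We check Lemma 5 for $X'*X_2$, where $g=v$ and $E\subset T(\hat X)$. Every $m\in T(X')$ projects onto $\operatorname{span}(a,p)$ as $\lambda w_\varphi$, with $\lambda>0$ and $-\theta\le\varphi\le\pi/2$. In particular, $m\cdot v=\lambda\cos(\varphi+\theta)$.

1. By (10), $w_\theta\cdot m'=(\hat a\cdot m')\cos3\theta>0$.

2. If $m\cdot v\ge0$, then $\varphi\le\pi/2-\theta$. Also $m\notin T(X)$ by (9), so $m\in S$. By (10),
$$Q(m,v,m')=\lambda(\hat a\cdot m')\big[2\cos(\varphi+\theta)\cos\theta-\cos(\varphi+2\theta)\big]=\lambda(\hat a\cdot m')\cos\varphi>0 .$$

3. If $m\cdot v\le0$, then $\varphi\ge\pi/2-\theta$. Since $m\perp q$ and $\hat b\in\operatorname{span}(\hat a,q)$,
$$m\cdot\hat b=\lambda(\hat a\cdot\hat b)\cos(\varphi+2\theta)<0 .$$

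Thus $X'*X_2$ is admissible. It uses two more dimensions than $X$ and has $2\nu+1$ disjoint hooks.

**Lemma 7** *Round each vertex of an admissible chain by a convex plane arc within distance $\rho$ of the vertex, so that the result is $C^\infty$. For small $\rho$, the resulting curve is admissible and has infinite granularity. In suitable orthonormal coordinates it is the zero set of $F(x,t)=x-\phi(t)$, with $\phi:\mathbf R\to\mathbf R^n$ smooth.*

*Proof* Every tangent of a rounding is a tangent at the corresponding vertex, so (A0) is preserved. Hence the curve is a graph over the axis $\mathbf Ra$, which gives $F$.

Fix non-vertex points $x_0$ and $y_0$ on the initial and final rays. There is $r_0>0$, independent of small $\rho$, such that any two points at distance less than $r_0$ lie on one rounded corner. There (A1) and (A2) hold. For the other pairs between $x_0$ and $y_0$, they hold for small $\rho$ by compactness and openness.

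To apply (R1), we need $m\cdot(y_0-x)\ge0$ whenever $m\cdot b>0$. This is true on the chain, since otherwise $m\cdot z$ would vanish farther along the ray, with $Q=-(m\cdot b)\|z\|^2<0$. At a vertex $x$, the inequality is strict even on the closure of the set of such tangents, because equality would give $Q\le0$ at $y_0$. It therefore survives the rounding. Rules (R1) and (R2) now prove admissibility.

By (A1), $f(s,t)<0$ for $t<s$. For $t>s$, (A2) and (1) give

$$\partial_tf(s,t)<0\quad\text{wherever } f(s,t)\ge0. \tag{11}$$

Since $f(s,\cdot)$ starts at $+\infty$ and tends to zero, it takes each positive value exactly once. Thus $h_{\max}=\infty$. □

**Theorem 2** *For every $n\ge1$ there is a smooth system $F(x,t)=x-\phi(t)$, $x\in\mathbf R^n$, whose solution curve, traced with increasing $t$, has infinite granularity and the following property. From every starting point in some open subarc, and for all steplengths $h_1,h_2,\ldots\ge1$, the first*

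$$N=2^{\lfloor(n+1)/2\rfloor}-1$$

*steps stay within an arc of length one.*

*Proof* Example 1, applied to a line, gives an admissible plane chain with one hook. Repeating Example 2 gives $2^j-1$ disjoint hooks in $\mathbf R^{2j}$. Take $j=\lfloor(n+1)/2\rfloor$, regard the chain as lying in $\mathbf R^{n+1}$, and round it by Lemma 7. We obtain parameters

$$s_1<s_1'<s_2<\dots<s_N<s_N'\qquad\text{with}\quad f(s_i,s_i')<0 .$$

Let $\Phi_\infty(s)$ be the zero of $f(s,\cdot)$ in $(s,\infty)$, or $+\infty$ if there is none. By (11), for $t>s$ and $0<h\le\infty$, the sign of $\Phi_h(s)-t$ is that of $f(s,t)-1/h$. Hence $\Phi_h(s)$, with values in $\mathbf R\cup\{+\infty\}$, is jointly continuous in $s$ and $1/h\in[0,\infty)$. Also $\Phi_\infty(s_i)<s_i'$.

Set $\sigma_N=s_N$. Given $\sigma_{i+1}\ge s_{i+1}$, we have

$$\Phi_\infty(s_i)<\sigma_{i+1}<\Phi_\infty(\sigma_{i+1}).$$

So there is $\sigma_i\in(s_i,\sigma_{i+1})$ with $\Phi_\infty(\sigma_i)=\sigma_{i+1}$. The $N$-th iterate of $\sigma_1$ under $\Phi_\infty$ is then less than $s_N'$.

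By continuity, there are an open interval $U\ni\sigma_1$ and a number $H$ such that $N$ steps from any point of $U$, with any steplengths $\ge H$, end before $s_N'$. Finally, shrink the curve until $H\le1$ and an arc of length one contains $U$, the hooks and all the roundings. □

Theorem 2 covers every adaptive or random rule that keeps the steplength at least one. Taking $L=h=1$ shows that the dimensional factor in Theorem 1 is at least $N/2$.

**Remark** The loss can recur along a long curve. Let $a,b$ be the end directions of the unit arc just constructed. Repeat periodically this arc, a segment of length $20$, a rounded corner of length one from $b$ back to $a$, and another segment of length $20$. The result is still a graph over $\mathbf Ra$.

Since $a\cdot b>0$, each segment advances by more than $14$ in the direction of $a+b$. A corrector sphere of diameter less than $2$ therefore meets this curve just as it meets a single admissible curve, so $h_{\max}\ge2$. The backward construction above, with $\Phi_1$ in place of $\Phi_\infty$, gives runs with $h=1$ and at least $NL/42$ steps on arcs of length $L=42,84,\dots$.

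## 4 The best steplengths: a linear bound

In Theorem 2, long steps keep landing at points from which little progress is possible. Shorter steps can avoid these points.

**Theorem 3** *On an unbounded solution curve of infinite granularity in $\mathbf R^{n+1}$, any point can be reached from any earlier point in at most $2000(n+1)$ steps, with suitably chosen steplengths. For every $n$, there are such a curve and two points on it that require more than $n$ steps.*

*Proof* Put $\Phi_\infty=\sup_h\Phi_h$. By Lemma 1, one step from $s$ can reach exactly the parameters in $(s,\Phi_\infty(s))$. Moreover, $f(s,t)\le0$ for $t<s$ and for $t\ge\Phi_\infty(s)$.

The parameters reachable from $\tau_0$ in at most $j\ge1$ steps form an interval $[\tau_0,\tau_j)$. While $\tau_j$ is finite, $\tau_{j+1}\ge\Phi_1(\tau_j)>\tau_j$ by continuity. We assume $\tau_k<\infty$ and prove $k<2000d$.

Let $y_j=c(\tau_j)-c(\tau_0)$ and $r_j=\|y_j\|$, and for $j\ge1$ let $\hat y_j=y_j/r_j$. By (1), the $r_j$ are nondecreasing. Since $f(s,\tau_j)\le0$ on $[\tau_0,\tau_{j-1})$, (1) also gives

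$$r_j=\|y_j-y_0\|\le\|y_j-y_1\|\le\dots\le\|y_j-y_{j-1}\|. \tag{12}$$

In particular, $\hat y_i\cdot\hat y_j\le r_i/(2r_j)$ for $1\le i<j$.

Divide $\{1,\dots,k\}$ into the groups $G_\alpha=\{j:2^\alpha\le r_j<2^{\alpha+1}\}$, each consisting of consecutive indices. Any representatives $\hat y_j$ of the nonempty groups have inner products at most $2^{-|\alpha-\beta|}$. Lemma 2 with $A=3$ shows that at most $6d$ groups are nonempty, and that

$$\sum_\alpha\max_{i\in G_\alpha}(\hat y_i\cdot w)^2\le6\qquad\text{for every unit vector } w. \tag{13}$$

Call $i$ *inner* if $i-1$ and $i$ belong to the same group. Put $v_i=y_i-y_{i-1}$ and $\hat v_i=v_i/\|v_i\|$. By (12), $\|v_i\|\ge r_i$. For $i<j$,

$$2v_i\cdot y_j=(r_i^2-r_{i-1}^2)-\big(\|y_j-y_i\|^2-\|y_j-y_{i-1}\|^2\big),$$

and both brackets are nonnegative. Hence $|v_i\cdot y_j|\le r_i^2-r_{i-1}^2-v_i\cdot y_j$. The right side telescopes over a group, which gives

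$$\sum_{\substack{i\in G_\alpha\ \mathrm{inner}\\ i<j}}|\hat v_i\cdot\hat y_j|\le4\Big(\frac{2^\alpha}{r_j}+\max_{i\in G_\alpha}|\hat y_i\cdot\hat y_j|\Big).$$

Only groups with $2^\alpha\le r_j$ contribute. Squaring, summing over $\alpha$ and using (13), we obtain

$$\sum_{i<j,\ i\ \mathrm{inner}}(\hat v_i\cdot\hat y_j)^2\le32\Big(\frac43+6\Big)<235 .$$

For inner $j$ we have $|\hat v_i\cdot\hat v_j|\le|\hat v_i\cdot\hat y_j|+|\hat v_i\cdot\hat y_{j-1}|$. Bounding the term $i=j-1$ by one, we get

$$\sum_{i<j,\ i\ \mathrm{inner}}(\hat v_i\cdot\hat v_j)^2\le1+4\cdot235=941 .$$

Let $k'$ be the number of inner indices. The Gram matrix of the corresponding $\hat v_i$ has rank at most $d$, trace $k'$, and squared Frobenius norm at most $1883k'$. The Cauchy–Schwarz inequality for its eigenvalues gives $k'\le1883d$. Thus $k\le k'+6d<2000d$.

For the lower bound, start from a line with a point $x_0$ on it and apply Example 1 $n$ times. After the $j$-th application, (9) allows us to choose $x_j$ on the final ray such that $m\cdot(x_j-x)<0$ for all $x$ between $x_0$ and $x_{j-1}$ and all tangents $m$ at $x$. Take later joins long enough to retain $x_j$. These strict inequalities survive a sufficiently small rounding. A step starting between $x_0$ and $x_{j-1}$ then ends before $x_j$, so $n$ steps from $x_0$ cannot reach $x_n$. □

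## 5 Conclusion

The granularity controls the number of steps of the Euler-sphere method as well as its safety. Under the assumptions of Theorem 1, the count is at most $C_n(1+L/h)$, with no reference to curvature or conditioning, and the best constant satisfies

$$\tfrac12\big(2^{\lfloor(n+1)/2\rfloor}-1\big)\le C_n\le(n+1)^{O(n^2)} .$$

We have not closed the gap between these two exponents.

On unbounded curves of infinite granularity, the best steplengths need $\Theta(n)$ steps in the worst case, so long steps can be exponentially slower than well-chosen short ones. The choice in Theorem 3 uses knowledge of the curve ahead, and we do not know whether a local steplength rule achieves a polynomial bound. All our counts concern exact predictor-corrector steps and exclude the work inside the corrector.
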